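# Short Proofs for Infinitesimal Weak Rigidity and for Three-Agent Formation Control without Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Trinh, Oh, Zhao and Ahn gave a rank test for infinitesimal weak rigidity in the plane, and a stability theorem for a gradient law that steers three agents by two distances and one angle. We give short, self-contained proofs. The rank test, for frameworks with distinct points, follows from one identity. For a non-collinear target, we show that every non-collinear trajectory converges exponentially to a desired formation unless it ends in a collision, at a finite time or in the limit. The proof adds a logarithm to the potential and completes two squares. It needs no analysis of equilibria. We also show that neither restriction can be dropped, so the stability theorem is false if it is read as an unconditional statement.

## I. INTRODUCTION

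A formation shape can be prescribed by distances, by angles, or by both. For the mixed case, Kwon, Trinh, Oh, Zhao and Ahn [1] introduced the weak rigidity matrix and stated two principal results. The first characterizes infinitesimal weak rigidity by the rank of this matrix [1, Theorems 3.1 and 3.2]. The second asserts that a gradient law takes three non-collinear agents exponentially to a desired formation [1, Theorem 4.2].

The rank test is proved in [1] with an auxiliary graph, its incidence matrix, and three computational lemmas. Similar calculations appear in the sequel [2] and, for angles alone, in [3]. The stability argument of [1] locates the incorrect equilibria, studies a permuted Jacobian there, follows the signed area of the triangle, and appeals to the least eigenvalue of a Gram matrix along the trajectory. Two of its lemmas are completed by reference to other papers. The signed-area method comes from distance-based control of triangles [4]; see [5] for a geometric treatment. For other control laws, collinearity has been excluded through the angle dynamics [6], and collisions through logarithmic coordinates [7].

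This paper makes three contributions. First, we obtain both cases of the rank test, with the hypotheses of [1], from one identity and without differentiating a cosine. The principle that symmetries give null vectors is classical [8], [9], and we claim no novelty for it.

Second, we give a new proof of the stability theorem for non-collinear targets and trajectories that do not end in a collision. One monotone function keeps the angle uniformly away from $0$ and $\pi$, and one differential inequality then gives convergence together with its rate. The control law is unchanged. The term that we add to the potential is, up to constants, a relative entropy, familiar as a Lyapunov function for replicator equations [10]. The final step adapts the length estimate of Łojasiewicz [11].

Third, we show that this is the full strength at which the stability theorem holds. The paper [1] has a standing assumption that agents are not collocated. We prove that the dynamics do not preserve it: unless the desired angle is $0$, $\pi/2$ or $\pi$, an open set of non-collinear initial positions leads to a collision in finite time. Imposing the assumption at all finite times is still insufficient, so it must be read as covering the limit. A non-collinear target is also necessary. The Henneberg construction and the three-dimensional results of [1] are not considered here.

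Section II recalls the definitions, and Section III proves the rank test. Section IV treats the three-agent system, and Section V concludes.

*Preliminaries and Notations:* A graph $\mathcal G=(\mathcal V,\mathcal E,\mathcal A)$ has vertices $\mathcal V=\{1,\dots,n\}$, undirected edges $\mathcal E$, and a set $\mathcal A$ of triples of distinct vertices. A framework $(\mathcal G,\mathbf p)$ places the vertices at distinct points $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^2$, stacked in $\mathbf p\in\mathbb R^{2n}$. We write $d_{ij}=\|\mathbf p_i-\mathbf p_j\|$, and $\theta^k_{ij}\in[0,\pi]$ for the angle between $\mathbf p_i-\mathbf p_k$ and $\mathbf p_j-\mathbf p_k$. A star marks a desired value.

## II. BACKGROUND ON WEAK RIGIDITY

The following notions are those of [1]. Set

$$
\mathcal D(\mathbf p)=(d_{ij}^2)_{(i,j)\in\mathcal E},\qquad
\mathbf A(\mathbf p)=(\cos\theta^k_{ij})_{(k,i,j)\in\mathcal A}.
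$$

The *weak rigidity function* is $F_W=(\mathcal D,\mathbf A)$. Its Jacobian $R_W(\mathbf p)$ is the *weak rigidity matrix*.

**Definition 2.1.** The space $\mathcal T$ of *trivial motions* is spanned by the infinitesimal translations and rotations of $\mathbf p$, together with the infinitesimal scalings when $\mathcal E=\emptyset$. The framework is *infinitesimally weakly rigid* if $\operatorname{Null}R_W(\mathbf p)\subseteq\mathcal T$.

## III. INFINITESIMAL WEAK RIGIDITY

**Theorem 3.1** ([1, Theorems 3.1 and 3.2]). *A planar framework on $n\ge3$ distinct points is infinitesimally weakly rigid if and only if $R_W(\mathbf p)$ has rank $2n-3$ in the case $\mathcal E\ne\emptyset$, and rank $2n-4$ in the case $\mathcal E=\emptyset$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $\alpha,\beta\in\mathbb C$, let $\boldsymbol\xi=(\alpha+\beta\mathbf p_i)_{i\in\mathcal V}$. For small real $t$, the configuration $\mathbf p+t\boldsymbol\xi$ is the image of $\mathbf p$ under the similarity $z\mapsto(1+t\beta)z+t\alpha$. Hence

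$$
F_W(\mathbf p+t\boldsymbol\xi)=\big(|1+t\beta|^2\,\mathcal D(\mathbf p),\ \mathbf A(\mathbf p)\big),
$$

and so $R_W(\mathbf p)\boldsymbol\xi=(2\operatorname{Re}\beta\;\mathcal D(\mathbf p),\,0)$. The space $\mathcal T$ consists of these vectors $\boldsymbol\xi$, subject to $\operatorname{Re}\beta=0$ when $\mathcal E\neq\emptyset$. Thus $\mathcal T\subseteq\operatorname{Null}R_W(\mathbf p)$, with equality exactly when the rank is $2n-\dim\mathcal T$. Since $\mathbf p_1\ne\mathbf p_2$, the vector $\boldsymbol\xi$ determines $(\alpha,\beta)$. Therefore $\dim\mathcal T$ is $3$ if $\mathcal E\ne\emptyset$ and $4$ otherwise. ∎

## IV. FORMATION CONTROL OF THREE AGENTS

Fix desired distances $d_{12}^*,d_{13}^*>0$ and a desired angle $\theta^*\in[0,\pi]$. Abbreviate

$$
r=d_{12},\quad s=d_{13},\quad \rho=\min(r,s),\quad c=\cos\theta^1_{23},\quad c^*=\cos\theta^*.
$$

The error vector is

$$
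\mathbf e=(e_{12},e_{13},\varepsilon)=(r^2-d_{12}^{*2},\ s^2-d_{13}^{*2},\ c-c^*),
$$

and the control law of [1] is

$$
\dot{\mathbf p}=-R_W^\top\mathbf e=-\nabla V,\qquad V=\tfrac12\|\mathbf e\|^2. \tag{1}
$$

This vector field is smooth on the domain $\{\rho>0\}$. Within that domain, let $\mathcal P^*=\{\mathbf e=0\}$ be the set of desired formations, $\mathcal P_i$ the set of the other (*incorrect*) equilibria, and $\mathcal C=\{|c|=1\}$ the set of collinear configurations.

**Definition 4.1.** Let $[0,T)$, with $T\le\infty$, be the maximal interval of existence of a solution of (1). The solution *ends in a collision* if $\rho(t)\to0$ as $t\to T$.

### A. Equations of motion

Let $\mathbf u=(\mathbf p_2-\mathbf p_1)/r$ and $\mathbf v=(\mathbf p_3-\mathbf p_1)/s$, so that $c=\mathbf u\cdot\mathbf v$. Put

$$
\mathbf a=\mathbf v-c\mathbf u,\quad \mathbf b=\mathbf u-c\mathbf v,\quad
x=2re_{12},\quad y=2se_{13},\quad h=r^{-2}+s^{-2}.
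$$

Since $\nabla_{\mathbf p_2}c=\mathbf a/r$ and $\nabla_{\mathbf p_3}c=\mathbf b/s$, the law (1) reads

$$
\dot{\mathbf p}_2=-x\mathbf u-\frac{\varepsilon}{r}\mathbf a,\qquad
\dot{\mathbf p}_3=-y\mathbf v-\frac{\varepsilon}{s}\mathbf b,\qquad
\dot{\mathbf p}_1=-\dot{\mathbf p}_2-\dot{\mathbf p}_3. \tag{2}
$$

The inner products that we need are

$$
\mathbf a\cdot\mathbf u=\mathbf b\cdot\mathbf v=0,\quad
\mathbf a\cdot\mathbf v=\mathbf b\cdot\mathbf u=\|\mathbf a\|^2=\|\mathbf b\|^2=1-c^2,\quad
\mathbf a\cdot\mathbf b=-c(1-c^2).
$$

Discarding $\|\dot{\mathbf p}_1\|^2$ gives

$$
-\dot V=\|\dot{\mathbf p}\|^2\ \ge\ x^2+y^2+(1-c^2)h\varepsilon^2. \tag{3}
$$

Substituting (2) into $\dot c=\mathbf a\cdot(2\dot{\mathbf p}_2+\dot{\mathbf p}_3)/r+\mathbf b\cdot(\dot{\mathbf p}_2+2\dot{\mathbf p}_3)/s$ gives

$$
\dot c=-(1-c^2)\Big(\frac xs+\frac yr+g\varepsilon\Big),\qquad
g=2h-\frac{2c}{rs}\ \ge\ h. \tag{4}
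$$

### B. Incorrect equilibria and convergence

We first recover the instability result of [1]. The convergence proof does not use it.

**Theorem 4.1** ([1, Theorem 4.1]). *Every incorrect equilibrium is collinear and unstable.*

*Proof.* By (3), an incorrect equilibrium has $e_{12}=e_{13}=0$ and $c=\pm1$, with $c\ne c^*$. Rotate agent 3 about agent 1 through an angle $\varphi$. Then $V=\frac12(c\cos\varphi-c^*)^2$, whose second derivative at $\varphi=0$ is $cc^*-1<0$. As $\nabla V=0$ there, the Hessian of $V$ has a negative eigenvalue. The linearization of (1) therefore has a positive one. ∎

The key step is the following lemma. It holds whether or not a collision occurs.

**Lemma 4.1.** *If $0<\theta^*<\pi$ and $\mathbf p(0)\notin\mathcal C$, then $1-c^2\ge\eta$ on $[0,T)$ for some $\eta>0$.*

*Proof.* On $(-1,1)$, define

$$
B(c)=-(1+c^*)\ln(1+c)-(1-c^*)\ln(1-c),\qquad\text{so that}\qquad B'(c)=\frac{2\varepsilon}{1-c^2}.
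$$

As long as $|c|<1$, (3) and (4) give

$$
\begin{aligned}
\frac{d}{dt}(V+B)&\le-x^2-y^2-2\varepsilon\Big(\frac xs+\frac yr\Big)-h\varepsilon^2\\
&=-\Big(x+\frac\varepsilon s\Big)^2-\Big(y+\frac\varepsilon r\Big)^2\le0.
\end{aligned}
$$

Thus $B(c(t))\le V(0)+B(c(0))$. Since $B\to+\infty$ at both ends of $(-1,1)$, the value $c(t)$ never leaves a compact subinterval. ∎

**Theorem 4.2** (Stability; cf. [1, Theorem 4.2]). *Let $0<\theta^*<\pi$ and $\mathbf p(0)\notin\mathcal C$. If the solution of (1) does not end in a collision, then $T=\infty$ and $\mathbf p(t)$ converges exponentially to a point of $\mathcal P^*$.*

*Proof.* We may assume that $\mathbf e$ never vanishes, since otherwise the solution is constant. As $V$ is non-increasing, $r,s\le L$ for some $L$, and hence $h\ge\rho^2/L^4$. By (3) and Lemma 4.1, we have $\|\dot{\mathbf p}\|\ge\kappa\rho\|\mathbf e\|$ with $\kappa=\min(2,\sqrt\eta/L^2)$. Consequently

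$$
-\frac{d}{dt}\|\mathbf e\|=\frac{\|\dot{\mathbf p}\|^2}{\|\mathbf e\|}
\ \ge\ \kappa\rho\|\dot{\mathbf p}\|\ \ge\ \kappa^2\rho^2\|\mathbf e\|. \tag{5}
$$

In particular, $\rho\|\dot{\mathbf p}\|$ is integrable on $[0,T)$. The function $\rho$ is locally Lipschitz, with $|\dot\rho|\le2\|\dot{\mathbf p}\|$ almost everywhere. So $\rho^2$ has an integrable derivative, and hence a limit as $t\to T$. By hypothesis the limit is not zero, so $\rho\ge\delta>0$ on $[0,T)$. Now (5) yields

$$
\kappa\delta\int_t^T\|\dot{\mathbf p}(\tau)\|\,d\tau\ \le\ \|\mathbf e(t)\|\ \le\ \|\mathbf e(0)\|\exp(-\kappa^2\delta^2t). \tag{6}
$$

Thus $\mathbf p(t)$ tends to a point $\mathbf p^\infty$ at which $\rho\ge\delta$. This point is in the domain of (1), so maximality forces $T=\infty$. By (6), $\mathbf e(\mathbf p^\infty)=0$ and $\|\mathbf p(t)-\mathbf p^\infty\|$ decays exponentially. ∎

A solution that converges to a point of $\mathcal P^*$ cannot end in a collision. The collision hypothesis is therefore necessary as well as sufficient. It holds automatically if $\|\mathbf e(0)\|<\min(d_{12}^{*2},d_{13}^{*2})$, because $\|\mathbf e\|$ is non-increasing.

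### C. Necessity of the hypotheses

The proofs of the theorems are complete. This subsection only explains why Theorem 4.2 has hypotheses that are not displayed in [1, Theorem 4.2].

**Proposition 4.1.** *The system (1) has the following properties.*

*(i) If $\theta^*\in\{0,\pi\}$, no solution with $\mathbf p(0)\notin\mathcal C$ converges exponentially to a point of $\mathcal P^*$.*

*(ii) If $\theta^*\notin\{0,\pi/2,\pi\}$, a nonempty open set of non-collinear initial positions leads to a collision in finite time.*

*(iii) If $d_{12}^*=d_{13}^*=1$ and $\theta^*=\pi/3$, some solution exists and is non-collinear for all $t\ge0$, but satisfies $d_{12}(t)\to0$.*

Part (ii) applies to the $40^\circ$ target simulated in [1]. In part (iii), the three agents are distinct at every finite time.

*Proof.* (i) Under exponential convergence, the factor $x/s+y/r+g\varepsilon$ in (4) would be integrable in time. Then $\operatorname{artanh}c$ would stay bounded, contradicting $c\to\pm1$.

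For the other two parts, (2) gives

$$
\dot r=-2x-cy-(1-c^2)\frac\varepsilon s,\qquad
\dot s=-2y-cx-(1-c^2)\frac\varepsilon r. \tag{7}
$$

Equations (4) and (7) form a closed system in $(r,s,c)$. The $O(\cdot)$ terms below are uniform in the stated boxes as $r\to0$. We always take $r_0$ small enough that $|c|<1$ in the box.

(ii) The function $y=2s(s^2-d_{13}^{*2})$ takes both signs, and $c^*\neq0$. Choose a nondegenerate compact interval $I\subset(0,\infty)$ on which $c^*y\ge2k$ for some $k>0$. Let $K=\max_I|y|$ and $w=\varepsilon/r$. Consider the box

$$
0<r\le r_0,\qquad s\in I,\qquad |w|\le K.
$$

In it, $x=O(r)$, $c=c^*+O(r)$ and $r^2g=2+O(r)$. Hence

$$
\dot r=-c^*y+O(r),\qquad \dot s=O(1),
$$

$$
r^2\dot w=r\dot c-\varepsilon\dot r=-(1-c^{*2})(y+2w)+O(r).
$$

For small $r_0$, we therefore have $\dot r\le-k$ and $|\dot s|\le M$ in the box, for some constant $M$. We also have $w\dot w<0$ where $|w|=K$.

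Start in the interior of the box, with $s(0)$ farther than $Mr(0)/k$ from the ends of $I$. These conditions define a nonempty open set. While the solution is in the box, $0<r(t)\le r(0)-kt$, so $s$ has no time to reach an end of $I$. The solution thus stays in the box, and $T\le r(0)/k$. By Theorem 4.2, it ends in a collision.

(iii) Let $Y=y/r$ and $Z=\varepsilon/r^2$. Consider the box

$$
0<r\le r_0,\qquad 10\le Y\le24,\qquad -13\le Z\le0.
$$

Here $y=2s(s^2-1)>0$ determines $s=1+O(r)$, so $(r,Y,Z)$ are coordinates. Also $x=-2r+O(r^3)$, $c=\frac12+O(r^2)$ and $dy/ds=4+O(r)$. Equations (4) and (7) give

$$
\begin{aligned}
\dot r/r&=4-\tfrac12Y+O(r), &\qquad \dot s/r&=1-2Y-\tfrac34Z+O(r),\\
\dot Y&=\tfrac12Y^2-12Y+4-3Z+O(r), & r^2\dot Z&=-\tfrac34(Y+2Z)+O(r).
\end{aligned}
$$

For small $r_0$, we have $-9\le\dot r/r\le-\frac12$ in the box, and the vector field points strictly inward on the faces $Z=0$ and $Z=-13$. It points strictly outward on the face $Y=10$, where $\dot Y\le-27+O(r)$, and on the face $Y=24$, where $\dot Y\ge4+O(r)$. Only these last two faces can be exits.

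Fix $r(0)=r_0/2$ and $Z(0)=-1$, and let $Y(0)$ range over $[10,24]$. Consider the two sets of initial values whose solutions first exit through $Y=10$ and through $Y=24$. They are disjoint, and each contains an endpoint. Both are relatively open, by transversality and continuous dependence. Since the interval is connected, some solution never exits. Along it, $s>1$ and

$$
r(0)\exp(-9t)\le r(t)\le r(0)\exp(-t/2).
$$

The lower bound excludes a collision in finite time, so $T=\infty$ by Theorem 4.2. The upper bound gives $r\to0$. ∎

## V. CONCLUSIONS

The rank test of [1] follows from the behaviour of $F_W$ under similarities. For a non-collinear target and a non-collinear start, the three-agent system is controlled by the monotonicity of $V+B$ and by inequality (5). Together they show that the trajectory either converges exponentially to a desired formation or ends in a collision. The second outcome occurs on an open set whenever the desired angle is acute or obtuse. For those targets, almost global convergence requires a change in the control law.

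## REFERENCES

[1] S.-H. Kwon, M. H. Trinh, K.-H. Oh, S. Zhao, and H.-S. Ahn, "Infinitesimal weak rigidity, formation control of three agents, and extension to 3-dimensional space," arXiv:1803.09545, 2018.

[2] S.-H. Kwon and H.-S. Ahn, "Generalized weak rigidity: Theory, and local and global convergence of formations," arXiv:1809.02562, 2018.

[3] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Angle-based shape determination theory of planar graphs with application to formation stabilization," arXiv:1803.04276, 2018.

[4] M. Cao, A. S. Morse, C. Yu, B. D. O. Anderson, and S. Dasgupta, "Controlling a triangular formation of mobile autonomous agents," in *Proc. 46th IEEE Conf. on Decision and Control*, 2007, pp. 3603–3608.

[5] F. Dörfler and B. Francis, "Geometric analysis of the formation problem for autonomous robots," arXiv:1001.4494, 2010.

[6] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize planar formations," arXiv:1908.01542, 2019.

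[7] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932, 2026.

[8] L. Asimow and B. Roth, "The rigidity of graphs, II," *J. Math. Anal. Appl.*, vol. 68, pp. 171–190, 1979.

[9] G. Stacey and R. Mahony, "The role of symmetry in rigidity analysis: A tool for network localization and formation control," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[10] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[11] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, pp. 115–117.
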